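# PRODUCT SUPPORT IN EVERY $\ell_p$ NORM FOR MATRICES OF FACTOR WIDTH TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric product support theorem of Boman and Hendrickson identifies the support number of $(UU^T,VV^T)$ with the least value of $\|W\|_2^2$ subject to $VW=U$. The minimum is attained at $W=V^+U$. We extend this theorem to every $\ell_p$ norm, $1\le p\le\infty$, when $V$ is a real or complex matrix with $n$ rows and at most two nonzeros per column, of arbitrary magnitudes and phases. A single generalized inverse, depending only on $V$ and $p$, loses at most the factor
$$\big(C\,\ell\,\min\{p^*,\ell\}\big)^{|1/2-1/p|},\qquad \ell=3+\log_2 n,\quad p^*=\max\{p,\tfrac{p}{p-1}\},$$
where $C$ is absolute. This factor equals one at $p=2$. In the worst case it is optimal for generalized inverses, up to an absolute constant, simultaneously in $n$ and $p$.

For fixed $p<2$, the power of $\log n$ cannot be lowered even if $W$ is chosen separately for each $U$. With three nonzeros per column and fixed $p\ne2$, the best generalized inverse can lose a power of $n$.

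## 1. Introduction.

To compare a matrix $A=UU^T$ with a preconditioner $B=VV^T$, one seeks the least $\sigma$ such that $\|U^Tx\|_2^2\le\sigma\|V^Tx\|_2^2$ for all $x$. Every solution of $VW=U$ certifies that $\sigma\le\|W\|_2^2$. The main theorem of Boman and Hendrickson [2, Theorem 4.5], a relative of Douglas's lemma [4], says that $W=V^+U$ gives equality. In $\ell_p$ regression and network flow the same comparison is needed in other norms. Factorizations still give upper bounds there, and we ask how much is lost by using them.

Put $\delta=|1/2-1/p|$. For arbitrary $V$ with $n$ rows, Lewis's projection theorem [13] bounds the loss by $n^\delta$. For weighted incidence matrices of graphs, the oblivious routings of Räcke [15] and of Englert and Räcke [6] give $O(\log n)$. Routings built from electrical flows are studied in [7, 8, 16, 17].

We consider all real or complex $V$ with at most two nonzeros per column. In the real case the products $VV^T$ are the matrices of factor width two, that is, the symmetric H-matrices with nonnegative diagonal [1]. This class includes networks with gains and losses. We know of no earlier bound for it better than $n^\delta$.

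We show that the worst-case loss of the best generalized inverse has order
$$\sqrt{\min\{p^*,\log n\}}\;(\log n)^{\delta},$$
with absolute constants in both directions. This describes the whole transition from the exact theorem at $p=2$ to the logarithmic loss at $p=1$ and $p=\infty$. The same inverse extends $O(\log n)$ multicommodity oblivious routing to this class.

Several ideas come from earlier work. Schild, Rao, and Srivastava [16] proved that electrical flows are localized on average. Gurel-Gurevich, Nachmias, and Sachdeva [9] obtained the sharp bound from the entropy of a heat kernel, and Lemma 3.3 adapts their argument. Averaging reweighted electrical flows follows Goranci et al. [8]. Lemma 3.2 is a standard Littlewood–Paley computation [19]. Splitting a potential into a part of small support and a part of small energy underlies the recent weak-type theorems for Riesz transforms [3, 14, 20], which use an obstacle problem.

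Our main new tool is Lemma 3.4. It uses an explicit splitting to control $N$ consecutive dyadic levels at cost $\sqrt N$, where summing a weak-type bound would cost $N$. This gives the sharp dependence on $p$. A second tool, Lemma 4.1, removes unequal magnitudes from the columns.

Definitions are in §2 and the analytic estimates in §3. The main theorem is proved in §4, and §5 shows that it is sharp. In §6 we let $W$ depend on $U$ and allow denser columns. Open questions are collected in §7.

## 2. Definitions and concepts.

Throughout, $1/p+1/q=1$, and $p^*,\ell,\delta$ are as above. The letters $C,c$ denote positive absolute constants that may change from line to line. For a matrix $X$, we write $\|X\|_p$ for its $\ell_p$ operator norm, $X^*$ for its conjugate transpose, and $|X|$ for its entrywise modulus.

**DEFINITION 2.1.** *If $U$ is in the range of $V\neq0$, its $p$-support ratio is*
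$$\sigma_p(U,V)=\min\{t\ge0:\ \|U^*x\|_p\le t\|V^*x\|_p\ \text{ for all }x\}.$$

Thus $\sigma_2(U,V)^2$ is the support number of $(UU^*,VV^*)$. A *generalized inverse* of $V$ is a matrix $R$ with $VRV=V$.

**PROPOSITION 2.2.** *Every solution of $VW=U$ satisfies $\sigma_p(U,V)\le\|W\|_q$. If $R$ is a generalized inverse, then $P=(RV)^*$ is a projection onto the range of $V^*$, the matrix $W=RU$ is a solution, and*
$$\|RU\|_q\le\|P\|_p\,\sigma_p(U,V),$$
*with equality for $U=V$.*

*Proof.* The first claim follows from $U^*=W^*V^*$. The identity $VRV=V$ gives $PV^*=V^*$ and $VRU=U$. Finally,
$$\|U^*R^*y\|_p\le\sigma_p(U,V)\|V^*R^*y\|_p=\sigma_p(U,V)\|Py\|_p,$$
and $\sigma_p(V,V)=1$. ∎

We therefore call $\|P\|_p$ the *loss* of $R$.

## 3. Fundamental estimates on graphs with phases.

Consider a graph with at most $n$ vertices, none isolated. Loops and parallel edges are allowed. An edge $e$ from $i$ to $j$ has a weight $\gamma_e>0$ and a phase $|\omega_e|=1$, and
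$$(Dx)_e=\gamma_e(\omega_ex_j-x_i).$$
Fix a positive probability vector $\mu$ on the edges. Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the range of $D$. Giving each end of $e$ the mass $\mu_e/2$ defines a probability vector $M$ on the vertices.

To use the chain rule, we regard $e$ as an interval $0\le\tau\le1$ with measure $\mu_e\,d\tau$ and put $D=\gamma_e\,d/d\tau$. We use two kinds of edgewise smooth functions, each with vertex values $(f_v)$:

- A *scalar* is real and has end values $f_i,f_j$ on $e$.
- A *section* is complex and has end values $f_i,\omega_ef_j$ on $e$.

Vertex vectors are extended linearly along edges. Let $D^\dagger:L^2(\mu)\to L^2(M)$ be the adjoint of $D$ on linear sections, and let $\Delta=D^\dagger D$. Let $\Delta_0$ be the corresponding operator on scalars. A dot denotes the real inner product on $\mathbb C=\mathbb R^2$.

If $f$ is a linear section, then $Df$ is constant on each edge. Hence, for every section $\zeta$,
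$$\int Df\cdot D\zeta\,d\mu=\sum_v M_v\,(\Delta f)_v\cdot\zeta_v.\tag{3.1}$$
The same holds for scalars with $\Delta_0$. We abbreviate $\sum_vM_vf_v$ to $\sum Mf$, and put $Q_y=e^{-y\sqrt\Delta}$ and $Q^0_y=e^{-y\sqrt{\Delta_0}}$.

The first lemma collects classical facts.

**LEMMA 3.1.** *The matrix $Q^0_y$ is stochastic and reversible with respect to $M$, and $|Q_y|\le Q_y^0$. For $f\ge0$ and $\lambda>0$,*
$$M\{\sup_yQ^0_yf>\lambda\}\le C\lambda^{-1}\sum Mf.$$

*Proof.* The matrix $-\Delta_0$ generates a reversible Markov semigroup. For large $a$ we have $|aI-\Delta|\le aI-\Delta_0$, so $|e^{-t\Delta}|\le e^{-t\Delta_0}$. The first assertions follow from the subordination formula
$$e^{-y\sqrt\lambda}=\int_0^\infty e^{-t\lambda}\,\frac{y\,e^{-y^2/4t}}{2\sqrt\pi\,t^{3/2}}\,dt.$$
The density here has a decreasing majorant whose integral is finite and independent of $y$. Thus $\sup_yQ_y^0f\le C\sup_T T^{-1}\int_0^Te^{-t\Delta_0}f\,dt$. The last supremum is of weak type $(1,1)$ with an absolute constant, by the Hopf–Dunford–Schwartz maximal ergodic theorem [5, §VIII.7]. ∎

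**LEMMA 3.2.** *Let $r=Q^0_yr_0$ with $r_0>0$, and let $u=Q_yu_0$. Let $\Phi(r,u)$ be real, smooth, and invariant under rotations of $u$. Then $\varphi(y)=\sum M\Phi(r,u)$ satisfies*
$$\varphi''=\sum M\,\Phi''[r_y,u_y]+\int\Phi''[Dr,Du]\,d\mu,$$
*where $\Phi''[\,\cdot\,]$ is the second derivative in the indicated direction. Moreover, $\int_0^\infty y\varphi''dy=\varphi(0)-\varphi(\infty)$.*

*Proof.* Use $r_{yy}=\Delta_0r$ and $u_{yy}=\Delta u$, and apply (3.1) to the scalar $\Phi_r$ and the section $\Phi_u$. The last identity is an integration by parts, since $\varphi'$ decays exponentially. ∎

For $\Phi=|u|^2/r$ and $\psi=u/r$, differentiation gives
$$\Phi''[\dot r,\dot u]=2r|\dot\psi|^2.\tag{3.2}$$

Define the kernels $k^v_y=Q_y(1_v/M_v)$ and $\pi_y^v=Q_y^0(1_v/M_v)$. Write $\pi_y^v(e)$ for the value at the midpoint of $e$. With the convention $0/0=0$, set
$$J_e=\int_0^\infty y\sum_vM_v\frac{|(Dk^v_y)_e|^2}{\pi^v_y(e)}\,dy,\qquad \Lambda_e=1+J_e+\sum_f|\Pi_{ef}|.$$

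**LEMMA 3.3 (Entropy).** $\sum_e\mu_e\Lambda_e\le C\ell$.

*Proof.* Apply Lemma 3.2 with $r=\pi^v_y+\varepsilon$, $u=k_y^v$, and $\Phi=|u|^2/r+2r\log r$. Since $|\psi|\le1$ by Lemma 3.1,
$$\Phi''[Dr,Du]=2r|D\psi|^2+2(Dr)^2/r\ge|Du|^2/r.$$
By Jensen's inequality, $\varphi(\infty)\ge0$, and the mean of $1/r$ on an edge is at least its midpoint value. As $\varepsilon\to0$, we have $\varphi(0)\to1+2\log(1/M_v)$. Averaging over $v$ gives $\sum\mu_eJ_e\le1+2\log n$.

Since $4\int_0^\infty ye^{-2y\sqrt\lambda}dy=1/\lambda$ for $\lambda>0$,
$$\Pi_{ef}=4\mu_f\int_0^\infty y\sum_vM_v(Dk_y^v)_e\overline{(Dk_y^v)_f}\,dy.$$
Cauchy–Schwarz and $\sum_e\mu_e\pi_y^v(e)=1$ now give $\sum_{e,f}\mu_e|\Pi_{ef}|\le4\sum_e\mu_eJ_e$. ∎

**LEMMA 3.4 (Consecutive Levels).** *For every edge vector $b$, every $s>0$, and every integer $N\ge1$,*
$$\int_s^{2^Ns}\mu\{|\Pi b|>\lambda\}\,d\lambda\le CK,\qquad\text{where } K=\sqrt N\sum_e\mu_e\sqrt{\Lambda_e}\,|b_e|.$$

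*Proof.* Put $s_j=2^js$. Norms in this proof refer to the edge intervals with measure $\mu$.

*Step 1: a controlling scalar.* Let $u=Q_yD^\dagger b$. Then $u$ and its derivatives decay exponentially in $y$, and
$$\Pi b=D\int_0^\infty yu\,dy,\qquad u(y,v)=\sum_e\mu_eb_e\overline{(Dk_y^v)_e}.$$
Define
$$\rho(y,v)=\sum_e\mu_e|b_e|\sqrt{\Lambda_e/N}\;\pi_y^v(e).$$
By reversibility, $\rho=Q_y^0\rho_0$ with $\rho_0\ge0$ and $\sum M\rho_0=K/N$. Set $r=\rho+s$ and $\psi=u/r$. Cauchy–Schwarz gives
$$|u(y,v)|^2\le\rho(y,v)\sum_e\mu_e|b_e|\sqrt{N/\Lambda_e}\;\frac{|(Dk_y^v)_e|^2}{\pi_y^v(e)}.$$
Since $J_e\le\Lambda_e$, it follows that
$$\int_0^\infty y\sum Mr|\psi|^2dy\le K.\tag{3.3}$$
Let $E(\lambda)$ be the set of edges having an end at which $\sup_y\rho>\lambda$. Lemma 3.1 gives
$$\mu(E(\lambda))\le CK/(N\lambda).\tag{3.4}$$

*Step 2: an energy bound.* For $\partial\in\{\partial_y,D\}$ and an interval $I$, put
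$$a_\partial=yr|\psi|^2+y^3r|\partial\psi|^2+y(\partial r)^2/r,$$
$$\mathcal E(I)=\int_0^\infty\Big(\sum M\,a_{\partial_y}1_{r\in I}+\int a_D1_{r\in I}\,d\mu\Big)dy.$$
We claim that
$$\mathcal E([s,4s_N])\le9K.\tag{3.5}$$

The first term of $a_\partial$ contributes at most $2K$, by (3.3) and the convexity of $|u|^2/r$ along edges.

For the second term, take $\Phi=|u|^2/r$ in Lemma 3.2. By (3.2) its contribution is at most $\frac12\int y^3\varphi''=3\int y\varphi\le3K$.

For the third, fix a smooth nonincreasing $\theta$ that equals $1$ on $[0,2]$ and $0$ on $[4,\infty)$. Put $\theta_j(r)=\theta(r/s_j)$. Take $\Phi=\Phi(r)$ with $\Phi(s)=\Phi'(s)=0$ and $\Phi''=\theta_{N+1}(r)/r$. For $r\ge s$ we have $0\le\Phi\le(N+3)(r-s)$. The contribution is therefore at most $\varphi(0)\le(N+3)K/N\le4K$. This proves (3.5).

*Step 3: splitting the potential.* Put $h=yu$ and $w=h/r=y\psi$. The map $\chi(w)=w/\sqrt{1+|w|^2}$ commutes with rotations and has bounded first and second derivatives. It satisfies
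$$|\chi(w)|\le\min\{1,|w|\},\qquad |w-\chi(w)|\le|w|,\qquad\|I-\chi'(w)\|\le C|w|.$$
Let $\eta_0=r\theta_0$ and $\eta_j=r(\theta_j-\theta_{j-1})$ for $1\le j\le N$. On $r\ge s$, the function $\eta_j$ is supported in $I_j=[s_j,4s_j]$, and $0\le\eta_j\le r$, $|\eta_j'|\le C$, $|\eta_j''|\le C/r$. Write $\mathcal E_j=\mathcal E(I_j)$, so that $\sum_j\mathcal E_j\le27K$. Now
$$h=(1-\theta_N)h+r\theta_N\,(w-\chi(w))+\sum_{j=0}^N\eta_j(r)\chi(w).$$
Denote the integrals of these sections over $y>0$ by $F_{\rm top}$, $F_{\rm rem}$, and $F_0,\dots,F_N$. Then
$$\Pi b=DF_{\rm top}+DF_{\rm rem}+\sum_{j=0}^NDF_j.\tag{3.6}$$
The section $F_{\rm top}$ vanishes outside $E(s_N)$. For $j\ge1$, the section $F_j$ vanishes outside $E(s_j/2)$. Also,
$$|D[r\theta_N(w-\chi(w))]|\le C\big(|w||Dr|+r|w||Dw|\big)1_{r\le4s_N}\le Ca_D1_{r\le4s_N}.$$
Hence $\|DF_{\rm rem}\|_1\le CK$ by (3.5).

*Step 4: the energy of one piece.* We prove
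$$\|DF_j\|_2^2\le Cs_j\mathcal E_j.\tag{3.7}$$
Write $g=\Xi(r,h)=\eta_j(r)\chi(h/r)$ and $Z(y)=\int_0^yg$. Then $|Z|\le4s_jy$ and
$$\|DF_j\|_2^2=2\int_0^\infty\!\!\int DZ\cdot Dg\,d\mu\,dy.$$
By rotation equivariance, $Z\cdot\Xi_r$ is a scalar and $\Xi_h^TZ$ is a section. The chain rule gives
$$DZ\cdot Dg=D(Z\cdot\Xi_r)\,Dr+D(\Xi_h^TZ)\cdot Dh-Z\cdot\Xi''[Dr,Dh].$$
Apply (3.1), using $\Delta_0r=r_{yy}$ and $\Delta h=h_{yy}-2u_y$. We obtain
$$\int DZ\cdot Dg\,d\mu=\sum MZ\cdot\big(g_{yy}-\Xi''[r_y,h_y]-2\Xi_hu_y\big)-\int Z\cdot\Xi''[Dr,Dh]\,d\mu.\tag{3.8}$$

We integrate (3.8) over $y$. The first term disappears: $\int Z\cdot g_{yy}\,dy=-\int g\cdot g_y\,dy=0$, because $Z(0)=g(0)=0$ and $g,g_y$ decay exponentially.

For the two second-derivative terms, we have
$$\Xi''[\dot r,\dot h]=\eta_j''\dot r^2\chi(w)+2(\eta_j'-\eta_j/r)\dot r\,\chi'(w)\dot w+\eta_j\chi''(w)[\dot w].$$
Its modulus is at most $C(\dot r^2/r+r|\dot w|^2)1_{r\in I_j}$. Since $Dw=yD\psi$, $w_y=\psi+y\psi_y$, and $|Z|\le4s_jy$, both terms contribute at most $Cs_j\mathcal E_j$.

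For the remaining term, $\|\Xi_h\|\le C1_{r\in I_j}$ and $u_y=\psi r_y+r\psi_y$. Where $r\in I_j$,
$$|Z||\psi r_y|\le2s_ja_{\partial_y},\qquad |Z|\,r|\psi_y|\le|Z|^2y^{-3}+4s_ja_{\partial_y}.$$
At each vertex, Hardy's inequality gives
$$\int_0^\infty|Z|^2y^{-3}dy\le\int_0^\infty|g|^2y^{-1}dy\le4s_j\int_0^\infty yr|\psi|^21_{r\in I_j}\,dy.$$
This proves (3.7).

*Step 5: summation.* By (3.4), (3.7), and Cauchy–Schwarz,
$$\sum_{j=1}^N\|DF_j\|_1\le C\sum_{j=1}^N\sqrt{K\mathcal E_j/N}\le CK.$$
Thus (3.6) reads $\Pi b=DF_{\rm top}+\xi+DF_0$, where $\|\xi\|_1\le CK$ and $\|DF_0\|_2^2\le CsK$. Consequently,
$$\mu\{|\Pi b|>\lambda\}\le CK/s_N+\mu\{|\xi|>\lambda/2\}+CsK/\lambda^2.$$
Integrating over $s\le\lambda\le s_N$ finishes the proof. ∎

**PROPOSITION 3.5.** *For $1<p\le3/2$,*
$$\sum_e\mu_e|(\Pi b)_e|^p\le C\sum_e\mu_e(q\Lambda_e)^{1-p/2}|b_e|^p.$$

*Proof.* We use Marcinkiewicz's argument with blocks of $N=\lceil q\rceil$ levels. Note that $1\le N(p-1)\le2$ and $N(2-p)\ge1$. Put $t_e=|b_e|/\sqrt{N\Lambda_e}$.

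For $s\in2^{N\mathbb Z}$, apply Lemma 3.4 to the part of $b$ where $t_e>s$. Apply Chebyshev's inequality and the $L^2$ contractivity of $\Pi$ to the rest. Since $\lambda^{p-1}\le4s^{p-1}$ on $[s,2^Ns]$,
$$\int_s^{2^Ns}\lambda^{p-1}\mu\{|\Pi b|>2\lambda\}\,d\lambda\le C\sum_e\mu_eN\Lambda_e\big(t_es^{p-1}1_{s<t_e}+t_e^2s^{p-2}1_{s\ge t_e}\big).$$
Sum over $s$. Both geometric series have ratio at most $1/2$, so the total is at most $C\sum_e\mu_eN\Lambda_et_e^p$. ∎

## 4. Main support results.

We first reduce arbitrary magnitudes to the setting of §3. A positive vector will also denote its diagonal matrix.

**LEMMA 4.1 (Balancing).** *Suppose each row of $G\in\mathbb C^{m\times n}$ has one or two nonzeros. Let $\Pi$ be the $L^2(\mu)$-orthogonal projection onto its range. There is a graph with phases on at most $n$ vertices, whose edges form groups $E_1,\dots,E_m$ of size one to three, such that*
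$$\Pi=\Gamma\hat\Pi\Gamma^*.$$
*Here $\hat\Pi$ is the projection of that graph for the weights $\hat\mu_f=\mu_e$, $f\in E_e$. Row $e$ of $\Gamma$ is supported on $E_e$ and has entries of modulus at most $\sqrt2$.*

*Proof.* Consider the Markov chain in which a row $e$ with support $\{i,j\}$ contributes rate $\mu_e|G_{ei}|^2$ from $i$ to $j$, and rate $\mu_e|G_{ej}|^2$ back. Every communicating class is closed, so there is a positive stationary vector. Multiply the columns of $G$ by the square roots of its entries. The range is unchanged, and now
$$\sum_{j\ne i}\ \sum_{e\text{ with support }\{i,j\}}\mu_e\big(|G_{ei}|^2-|G_{ej}|^2\big)=0\quad\text{for each }i.\tag{4.1}$$

Up to a factor of modulus one, such a row is $\alpha x_i-\omega\beta x_j$ with $\alpha\ge\beta>0$ and $|\omega|=1$. We have
$$|\alpha x_i-\omega\beta x_j|^2=\alpha\beta|x_i-\omega x_j|^2+\tfrac{(\alpha-\beta)^2}{2}(|x_i|^2+|x_j|^2)+\tfrac{\alpha^2-\beta^2}{2}(|x_i|^2-|x_j|^2).$$
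By (4.1), the last terms cancel when summed with the weights $\mu_e$. Replace the row by the nonzero rows among
$$\sqrt{\alpha\beta}\,(x_i-\omega x_j),\qquad(\alpha-\beta)x_i/\sqrt2,\qquad(\alpha-\beta)x_j/\sqrt2,$$
and keep the rows of $G$ with one nonzero. A row with one nonzero is a multiple of a loop with phase $-1$. After adjusting factors of modulus one, we obtain a matrix $D$ as in §3 with $D^*\hat\mu D=G^*\mu G$.

The old row is $\sqrt{\beta/\alpha}$ times the first new row plus $\sqrt2$ times the second. Hence $G=\Gamma D$ with $\Gamma$ as stated. Substitute this into $\Pi=G(G^*\mu G)^+G^*\mu$ and use $\Gamma^*\mu=\hat\mu\Gamma^*$. ∎

**PROPOSITION 4.2.** *Let $\Pi$ be as in Lemma 4.1, with $\mu$ a positive probability vector. There is a positive vector $\Lambda$ such that $\sum_e\mu_e\Lambda_e\le C\ell$, $\sum_f|\Pi_{ef}|\le\Lambda_e$, and*
$$\|\Pi b\|_{L^p(\mu)}\le\|(Cq\Lambda)^\delta b\|_{L^p(\mu)}\qquad(1<p\le2).\tag{4.2}$$

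*Proof.* The mass of $\hat\mu$ lies in $[1,3]$, and normalizing it does not change $\hat\Pi$. Let $\hat\Lambda$ be the resulting weights from §3, and put $\Lambda_e=2\sum_{f\in E_e}\hat\Lambda_f$. The first two claims follow from Lemmas 3.3 and 4.1.

For $p\le3/2$, Proposition 3.5 and the bounds on $\Gamma$ give (4.2). The constant can be placed inside the power because $\delta\ge1/6$.

For $3/2\le p\le2$, consider $t\mapsto\Pi(\sqrt\Lambda\,t)$ as a map from $L^p(\Lambda\mu)$ to $L^p(\mu)$. Its norm is at most $C$ at $p=3/2$ and at most $1$ at $p=2$. The Riesz–Thorin theorem bounds it by $C^{6\delta}$ in between, which gives (4.2). ∎

**THEOREM 4.3 ($\ell_p$ Product Support).** *Let $V\in\mathbb C^{n\times m}$ be nonzero, with at most two nonzeros per column, and let $1\le p\le\infty$. There is a generalized inverse $R$, real if $V$ is real, such that for every $U$ in the range of $V$, the matrix $W=RU$ satisfies $VW=U$ and*
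$$\sigma_p(U,V)\le\|W\|_q\le\big(C\ell\min\{p^*,\ell\}\big)^{\delta}\,\sigma_p(U,V).$$
*The same $R$ satisfies $\big\||RV|\big\|_q\le C\ell$.*

*Proof.* We may discard zero columns of $V$. For a positive probability vector $\mu$, put
$$\Omega=\mu^{1-2/p},\qquad R_\mu=\Omega V^*(V\Omega V^*)^+.$$
This is a generalized inverse. Let $\Pi$ and $\Lambda(\mu)$ be given by Proposition 4.2 for $G=\mu^{-1/p}V^*$. Then
$$P_\mu:=(R_\mu V)^*=\mu^{1/p}\Pi\mu^{-1/p},\qquad P_\mu^*=\mu^{1/q}\Pi\mu^{-1/q}.$$

Given any probability vector $\nu$, let $\mu$ be its average with the uniform vector. Then $\nu^T\Lambda(\mu)\le C_0\ell$ for an absolute $C_0$. It follows that some finite convex combination satisfies
$$\sum_i\alpha_i\Lambda_e(\mu_i)<2C_0\ell\quad\text{for all }e.\tag{4.3}$$
Otherwise we could separate the convex hull of the $\Lambda(\mu)$ from the open convex set $\{z:\max_ez_e<2C_0\ell\}$. That would give a probability vector $\nu$ with $\nu^T\Lambda(\mu)\ge2C_0\ell$ for all $\mu$.

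Set $R=\sum_i\alpha_iR_{\mu_i}$ and $P=(RV)^*$. The array $\mu_e|\Pi_{ef}|$ is symmetric, with row sums at most $\mu_e\Lambda_e$. For $x,z\ge0$, Hölder's inequality therefore gives
$$z^T|P_\mu|x\le\Big(\sum_e\Lambda_ez_e^q\Big)^{1/q}\Big(\sum_e\Lambda_ex_e^p\Big)^{1/p},$$
where a factor with infinite exponent means the maximum entry. Averaging, and using Hölder's inequality with (4.3), yields $\big\||P|\big\|_p\le2C_0\ell$. This is the last assertion.

By Proposition 2.2, it remains to bound $\|P\|_p$. For $1<p\le2$, convexity and (4.2) give
$$\|Px\|_p^p\le\sum_e|x_e|^p\sum_i\alpha_i\big(Cq\Lambda_e(\mu_i)\big)^{p\delta}\le(Cq\ell)^{p\delta}\|x\|_p^p.$$
The second inequality uses $p\delta\le1$ and (4.3). For $2<p<\infty$, apply the same argument to $P^*$ on $\ell_q$. Thus $\|P\|_p\le(Cp^*\ell)^\delta$, which settles the case $p^*\le\ell$.

If $p^*>\ell$, then $2\delta>1-2/\ell\ge1/3$, so $\ell\le3\ell^{2\delta}$. Hence $\|P\|_p\le2C_0\ell\le(C\ell^2)^\delta$. ∎

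At $p=2$ the construction returns $R=V^+$ and the factor is one, so we recover [2, Theorem 4.5] for these $V$. No sparsity is required of $U$. The bound is independent of the number of columns and of the sizes of the entries.

A column with two unequal entries is an edge with a gain, and $Vf=d$ says that the generalized flow $f$ meets the demand $d$. The last assertion of the theorem thus extends the ratio of [6, 15] to such networks, with flow allowed in both directions.

**COROLLARY 4.4.** *With $V$ and $R$ as in Theorem 4.3, suppose $Vf_i=d_i$ for $i=1,\dots,k$. Then $VRd_i=d_i$ and*
$$\Big\|\sum_i|Rd_i|\Big\|_q\le C\ell\,\Big\|\sum_i|f_i|\Big\|_q.$$

*Proof.* Entrywise, $\sum_i|Rd_i|\le|RV|\sum_i|f_i|$. ∎

## 5. Example: the hypercube.

The remaining examples are real. Taking the real part of $R$ or $W$ does not increase the relevant norms, so we work over $\mathbb R$.

**THEOREM 5.1.** *For every $n\ge4$ there is a graph incidence matrix $V$ with $n$ rows such that, for every $1\le p\le\infty$, each generalized inverse has loss at least $c(\ell\min\{p^*,\ell\})^\delta$.*

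*Proof.* Take the cube with coordinates $z_0,\dots,z_d\in\{\pm1\}$, where $d=\lfloor\log_2n\rfloor-1$, and pad with zero rows. An edge vector consists of one function for each direction. For $j\in S$, let $a^{S,j}$ equal $\prod_{i\in S\setminus\{j\}}z_i$ in direction $j$ and zero in the other directions. These vectors form an orthogonal basis. The range of $V^T$ is spanned by the vectors $a^S=\sum_{j\in S}a^{S,j}$.

Let $P$ be a projection onto this range. The symmetries of the cube act on edge vectors by signed permutations. Averaging the conjugates of $P$ gives a projection $\bar P$ onto the same range that commutes with them, and $\|\bar P\|_p\le\|P\|_p$.

Reflection in coordinate $i$ changes the sign of $a^{S,j}$ exactly when $i\in S$. So $\bar Pa^{S,j}$ is a multiple of $a^S$. By permutation symmetry the multiple does not depend on $j$, and hence equals $1/|S|$. Thus $\bar P$ is the orthogonal projection. In particular $\|\bar P\|_p=\|\bar P\|_q$, and we may assume $p\ge2$.

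Give each direction total measure one. The vector $a=\sum_{j=1}^da^{\{0,j\},j}$ has norm $d^{1/p}$, and $\bar Pa$ equals $\frac12(z_1+\dots+z_d)$ in direction $0$. Divide these signs into $k=\lfloor\min\{p,d\}\rfloor$ nearly equal blocks. By the Paley–Zygmund inequality, each block sum exceeds $c\sqrt{d/k}$ with probability at least $c$. The blocks are independent and $k\le p$, so the whole sum has $L^p$ norm at least $c\sqrt{kd}$. Therefore $\|P\|_p\ge c\sqrt k\,d^\delta$, and the claim follows from $\ell\le6d$. ∎

## 6. General factorizations and general matrices.

### 6.1. Choosing $W$ separately for each $U$.

For fixed $p<2$, this freedom does not improve the power of $\log n$. At $p=1$ this is the $\Omega(\log n)$ flow-cut gap of Leighton and Rao [12], with $V$ a bounded-degree expander and $U$ a complete graph. The next result covers the remaining values.

**PROPOSITION 6.1.** *Fix $1<p<2$. For infinitely many $n$ there are a weighted incidence matrix $V$ with $n$ rows and a nonzero $U$ in its range such that $VW=U$ implies*
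$$\|W\|_q\ge c_p(\log n/\log\log n)^\delta\,\sigma_p(U,V),$$
*where $c_p>0$ depends only on $p$.*

*Proof.* By Kashin's theorem [10], for every $d$ there is an orthogonal $O$ with $\|t\|_1+\|Ot\|_1\ge c\sqrt d\,\|t\|_2$ on $\mathbb R^d$. Round its entries to multiples of $1/\lceil Cd\rceil$, which at most halves $c$. Let $v_1,\dots,v_{2d}$ be the coordinate vectors followed by the rounded rows. Then $\|v_j\|_2\le2$, and Hölder's inequality gives
$$\|(v_j^Tt)_j\|_p\ge cd^\delta\|t\|_2.\tag{6.1}$$
Write $v_j=\gamma_jg_j$ with $g_j\in\mathbb Z^d$, $0<\gamma_j\le1$, $\gamma_j=1$ for $j\le d$, and $\|g_j\|_1\le\kappa$ for an integer $\kappa=O(d^{3/2})$.

Put $L=\lceil2\kappa(d\kappa)^q\rceil$, $B=\{1,\dots,L\}^d$, and $B'=\{1-\kappa,\dots,L+\kappa\}^d$. Then $|B'|\le3|B|$. Define
$$(V^Tx)_{z,j}=|B|^{-1/p}\gamma_j\big(x(z+g_j)-x(z)\big)\qquad(z\in B',\ j\le2d).$$
The number of vertices satisfies $\log n=O_p(d\log d)$.

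Let $t_j(x)$ be the average of $\gamma_j(x(z+g_j)-x(z))$ over $B$, and let $t(x)=(t_1,\dots,t_d)$. Then $\|(t_j)_{j\le2d}\|_p\le\|V^Tx\|_p$. Telescoping along a lattice path from $0$ to $g_j$ expresses $t_j/\gamma_j$ as a signed sum of at most $\kappa$ coordinate differences, each averaged over a translate of $B$ inside $B'$. Each translate differs from $B$ in at most $2\kappa|B|/L$ points. By Hölder's inequality,
$$|t_j(x)-v_j^Tt(x)|\le\kappa(2\kappa/L)^{1/q}\|V^Tx\|_p\le\|V^Tx\|_p/d.$$
With (6.1), this gives $\|t(x)\|_2\le Cd^{-\delta}\|V^Tx\|_p$. Define $U^Tx=(2^{-d/p}\epsilon^Tt(x))_{\epsilon\in\{\pm1\}^d}$. Then $\sigma_p(U,V)\le Cd^{-\delta}$.

Suppose $VW=U$, and define $S:\ell_p^{2d}\to\ell_2^d$ as follows. Given $a$, apply $2^{d/p}W^T$ to the edge vector $(|B|^{-1/p}a_j)_{z,j}$. Take the $d$ linear Fourier coefficients of the resulting function of $\epsilon$. The dual of Khintchine's inequality, $\|\epsilon^Tt\|_{L^q}\le\sqrt q\,\|t\|_2$, gives $\|S\|\le3\sqrt q\,\|W\|_q$.

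Testing on $x(z)=z^Tt$ shows that $S\big((v_j^Tt)_j\big)=t$ for all $t$. Taking traces yields $d=\sum_jv_j^TSe_j\le4d\|S\|$. Hence $\|W\|_q\ge1/(12\sqrt q)$. ∎

Averaging differences to recover a linear map is a familiar device in the discretization theory of Banach spaces; see [11].

### 6.2. Three nonzeros per column.

The sparsity assumption in Theorem 4.3 cannot be relaxed to three. A sparse version of Sobczyk's Hadamard example [18] nearly attains Lewis's general bound.

**PROPOSITION 6.2.** *Let $d=2^k$, $n=d(k+1)$, and $1\le p\le\infty$. There is a matrix $V$ with $n$ rows and at most three nonzeros per column for which every generalized inverse has loss at least $d^\delta/4$.*

*Proof.* Factor the orthogonal Walsh–Hadamard matrix as $H=H_k\cdots H_1$, with two nonzeros in each row of each factor. For $z^0,\dots,z^k\in\mathbb R^d$, set
$$V^Tz=\big(z^0,\ z^k,\ T(z^i-H_iz^{i-1})_{i=1}^k\big).$$
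Choose $T$ so large that $\|z^k-Hz^0\|_p\le\|V^Tz\|_p$ for all $z$.

Let $P$ project onto the range of $V^T$. For $\xi\in\mathbb R^{2d}$, write $P(\xi,0)=V^Tz$ and put $P'\xi=(z^0,Hz^0)$. Then $P'$ projects onto the graph of $H$, and $\|P'\|_p\le2\|P\|_p$.

The symmetric matrix $Y=\begin{pmatrix}0&H^T\\H&0\end{pmatrix}$ fixes that graph, and its columns have $\ell_{p^*}$ norm $d^{-\delta}$. Applying Hölder's inequality to the diagonal of $P'Y$ if $p\ge2$, and to that of $YP'$ otherwise, gives
$$d=\operatorname{tr}(YP')\le2d^{1-\delta}\|P'\|_p.\qquad∎$$

## 7. Summary and future work.

For factors with at most two nonzeros per column, Theorems 4.3 and 5.1 determine the worst-case loss of the best generalized inverse, up to absolute constants, for all $n\ge4$ and all $p$.

Less is known when $W$ may depend freely on $U$. For fixed $1<p<2$, our bounds differ by a factor of order $(\log\log n)^\delta$. For $2<p<\infty$ we have proved only the upper bound. At $p=\infty$ there is no loss, by the Hahn–Banach theorem applied to each column of $U$.

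Our inverse is an average of weighted least-squares solvers, each involving a matrix with the sparsity structure of $|V||V|^T$. We have not analyzed the cost of finding the weights. A fast construction with few terms would be needed to use the theorem in an iterative method.

## REFERENCES

[1] E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra Appl.*, 405:239–248, 2005.

[2] E. G. Boman and B. Hendrickson. Support theory for preconditioning. *SIAM J. Matrix Anal. Appl.*, 25:694–717, 2003.

[3] R. Chen, R. Jiang, B. Li, and H.-Q. Li. The Coulhon–Duong conjecture for the Riesz transform on complete Riemannian manifolds. arXiv:2609.23503, 2026.

[4] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, 17:413–415, 1966.

[5] N. Dunford and J. T. Schwartz. *Linear Operators, Part I.* Interscience, 1958.

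[6] M. Englert and H. Räcke. Oblivious routing for the $L_p$-norm. In *Proc. FOCS*, 2009.

[7] C. Florescu, R. Kyng, M. Probst Gutenberg, and S. Sachdeva. Optimal electrical oblivious routing on expanders. In *Proc. ICALP*, 2024.

[8] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, and A. R. Sricharan. Electrical flows for polylogarithmic competitive oblivious routing. arXiv:2303.02491, 2023.

[9] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

[10] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.

[11] O. Giladi, A. Naor, and G. Schechtman. Bourgain's discretization theorem. *Ann. Fac. Sci. Toulouse Math.*, 21:817–837, 2012.

[12] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46:787–832, 1999.

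[13] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63:207–212, 1978.

[14] Y. Ouyang, D. Spector, and C. B. Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068, 2026.

[15] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *Proc. STOC*, 2008.

[16] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *Proc. SODA*, 2018.

[17] *Single electrical routing is an optimal oblivious routing.* arXiv:2612.36280, 2026.

[18] A. Sobczyk. Projections in Minkowski and Banach spaces. *Duke Math. J.*, 8:78–106, 1941.

[19] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton University Press, 1970.

[20] Z. Wang. Endpoint Riesz transforms on normalized graphs. arXiv:2609.28531, 2026.
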